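# Extremal dependence: asymptotic normality without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stable tail dependence function, and the extremal dependence between two blocks of variables, can be estimated through a sample mean of maxima of ranks. The known central limit theorems for these estimators need a differentiable copula and finite blocks. We remove both restrictions. A sequential correction gives asymptotic normality at rate $\sqrt n$ under every extreme-value copula, with confidence intervals of exact asymptotic level outside the boundary cases of total dependence. It agrees to first order with the original estimator at points of differentiability. The results also hold for compact regions of a max-stable field, under an entropy condition whose exponent no estimator can improve. We prove strong consistency as well, and show that no estimator is asymptotically linear under every extreme-value copula.

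**Keywords:** multivariate extreme value theory, stable tail dependence function, extremal coefficients, madogram, max-stable fields

## 1 Introduction

Large losses seldom come alone, and a risk assessment has to say how likely a crash in one market is when another is crashing. For two random variables with continuous distribution functions (d.f.'s) $F_1$ and $F_2$, the classical answer is the tail dependence coefficient
$$\lambda=\lim_{z\uparrow1}\Pr\big(F_1(X_1)>z\mid F_2(X_2)>z\big)$$
(Sibuya [19], 1960). For two groups of variables, Ferreira and Ferreira ([9], 2011) proposed to compare the maxima over two blocks $I_1$ and $I_2$. This leads to an upper-tail dependence function $\Lambda_U^{(I_1,I_2)}$ and a coefficient $\epsilon_{(I_1,I_2)}$, both linear combinations of values of the stable tail dependence function $\ell$. They estimated $\ell$ by a form of the madogram (Naveau *et al.* [18], 2009) and proved strong consistency. With unknown margins, they obtained asymptotic normality from a theorem for copulas with continuous partial derivatives (Fermanian *et al.* [8], 2004).

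Later limit theorems keep a smoothness assumption. The closest is that of Marcon *et al.* ([17], 2017, Theorem 2.4), a functional limit theorem for the multivariate madogram when the $j$th partial derivative of the copula is continuous on $\{0<u_j<1\}$. See also Genest and Segers ([11], 2009), Gudendorf and Segers ([13], 2012) and Boulin *et al.* ([2], 2022). Bücher *et al.* ([3], 2026) linearize the empirical stable tail dependence function in growing dimension, away from the points where $\ell$ is not smooth. Differentiability can be avoided by integrating over the argument of $\ell$ (Einmahl *et al.* [6], 2012) or by weakening the topology (Bücher *et al.* [4], 2014), but neither gives a normal limit for a nonparametric estimate at a kink. For random fields, Fonseca *et al.* ([10], 2015) consider finite regions, and Einmahl and Segers ([7], 2021) treat a continuum of sites through its finite-dimensional margins.

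These restrictions exclude natural cases. A factor with equal loadings on two standardized variables puts a kink in $\ell$ exactly at the point that defines the extremal coefficient. This happens in the first example of [9], and it can bias the estimator by a term of order $n^{-1/2}$ (Example 4.1). In spatial problems, the blocks of interest are often whole regions.

We construct rank-based estimators $\theta_n^*$ and $\check\theta_n$ of a value $\theta$ of $\ell$ or $\Lambda_U^{(I_1,I_2)}$ such that
$$\sqrt n(\theta_n^*-\theta)\to N(0,\bar\sigma^2),\qquad \sqrt n(\check\theta_n-\theta)/s_n\to N(0,1)$$
in distribution, with $s_n$ computed from the data (Theorem 3.4). The first limit holds under every extreme-value copula. The second excludes only total dependence. Both hold for infinite blocks whose entropy at scale $\delta$ is $O(\delta^{-\rho})$ with $\rho<1$, whereas for $\rho>1$ no estimator is always $\sqrt n$-consistent (Theorem 4.2). We also show that the usual route to normality, through asymptotic linearity, cannot cover all extreme-value copulas (Theorem 4.1).

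Our starting point is that the madogram is the value of an optimization problem, in which one chooses for each observation the site where it is most extreme. We can then use the variance-weighted sequential one-step scheme that Luedtke and van der Laan ([16], 2016) devised for the value of an optimal treatment rule. Their general theorem assumes negligible remainders and suitably behaved variances. Here we derive these properties from the max-stable model, for maxima over finitely or infinitely many sites.

Section 2 sets out the dependence measures for general blocks. Section 3 defines the estimators and proves their asymptotic normality and strong consistency. Section 4 applies the results to max-linear models and random fields, and contains the two impossibility theorems.

## 2 Extremal dependence between two blocks of sites

Let $T$ be a compact metric space and $X=(X_t)_{t\in T}$ a process with unknown continuous marginal d.f.'s $F_t$. Put $U_t=F_t(X_t)$. Throughout, $U$ has continuous paths and
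$$\big(-1/\log U_t\big)_{t\in T}\overset{d}{=}\Big(\bigvee_{k\ge1}W_{k,t}/\Gamma_k\Big)_{t\in T}.\tag{1}$$
Here $(\Gamma_k)$ is a unit rate Poisson process on $(0,\infty)$. The $W_k$ are independent copies, independent of $(\Gamma_k)$, of a continuous process $W\ge0$ with $EW_t=1$ and $E\sup_tW_t<\infty$ (de Haan [5], 1984; Giné *et al.* [12], 1990).

For $T=\{1,\dots,d\}$ this says only that $X$ has an extreme-value copula. For infinite $T$ we also ask that $F_t$ be strictly increasing on the range of $X_t$. Samples of $X$ and $U$ then have the same ranks almost surely (a.s.), so we write rank statistics in terms of $U$.

Let $U^{(1)},U^{(2)},\dots$ be independent with the law $P$ of $U$, and let $P_k$ be the empirical measure of the first $k$. We write $Pf=\int f\,dP$, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the norm of $L^2(P)$. Measurability is understood with respect to completed $\sigma$-fields.

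**Definition 2.1.** A *weight* is a non-zero function $v:T\to[0,1]$ with finitely many positive values, each taken on a compact set. The stable tail dependence function is $\ell(v)=E\max_tv_tW_t$, and the extremal coefficient of a compact set $I$ is $\epsilon_I=\ell(\mathbf 1_I)$. For disjoint non-empty compact sets $I_1,I_2$ and $x,y\in(0,1]$,
$$\Lambda_U^{(I_1,I_2)}(x,y)=x\epsilon_{I_1}+y\epsilon_{I_2}-\ell(x\mathbf 1_{I_1}+y\mathbf 1_{I_2}),\qquad \epsilon_{(I_1,I_2)}=\Lambda_U^{(I_1,I_2)}(1,1).$$

For finite $T$ these are the measures of [9], where $\ell(v)$ is written $l(1/v_1,\dots,1/v_d)$. By homogeneity, nothing is lost by bounding the arguments by 1. We treat all the measures at once by estimating
$$\theta=\sum_{r=1}^qc_r\,\ell(v^r),$$
for given real numbers $c_r$ and weights $v^r$. An object attached to $v^r$ carries the superscript $r$, which we drop when a single weight is considered.

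For a weight $v$, put $I=\{v>0\}$ and, for a path $u$,
$$g_t(z)=z^{1/v_t},\qquad m(u)=\max_{t\in I}g_t(u_t),\qquad \mu=Pm.$$
By (1), $P(m\le z)=z^{\ell(v)}$. This gives the identity on which the estimator of [9] rests:
$$\ell(v)=h(\mu),\qquad h(z)=\frac z{1-z},\qquad h'(\mu)=(1+\ell(v))^2.$$
Only finitely many functions $g_t$ occur, and $t\mapsto g_t$ is locally constant on $I$. The derivatives $g_t'$ have a common bound $A$ and a common modulus of continuity $\omega$ on $[0,1]$.

For $\eta\ge0$ define
$$S_\eta(u)=\{t\in I:g_t(u_t)\ge m(u)-\eta\},\qquad D_\eta(u)=\max_{t\in S_\eta(u)}\min_{s\in S_0(u)}\big\{\mathrm{dist}(s,t)+|u_s-u_t|\big\}.$$
The compact sets $S_\eta(u)$ decrease to $S_0(u)$, so for every continuous path
$$D_\eta(u)\downarrow0\quad\text{as }\eta\downarrow0.\tag{2}$$
We say that there are *no ties* if each $S_0^r(U)$ is a.s. a single site.

**Remark 2.1.** In (1), the maximum of $v_tW_{k,t}/\Gamma_k$ is attained at a single $k$, and the law of that $W_k$ is the law of $W$ biased by $\max_tv_tW_t$. So there are no ties exactly when $t\mapsto v_tW_t$ has a.s. a single maximizer whenever its maximum is positive. For finite $T$ and $t\in I$, the right and left partial derivatives of $\ell$ at $v$ differ by $E[W_t;\ t\text{ is one of several maximizers}]$. Absence of ties then means that these partial derivatives exist.

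We use two conditions. The first is needed only for studentization.

**(N)** Either $\theta=\ell(v)$ and $\ell(v)>\max_tv_t$, or $\theta=\Lambda_U^{(I_1,I_2)}(x,y)$ and $\theta<x\epsilon_{I_1}\wedge y\epsilon_{I_2}$.

The corresponding weak inequalities always hold. Equality is the case of total dependence, in which one site, or one block, attains the maximum almost surely.

For the second, let $\mathcal N(\delta)$ be the least number of sets $B$ with $E(\sup_BW-\inf_BW)\le\delta$ that cover $T$. It is finite, by compactness and dominated convergence.

**(E)** $\displaystyle\int_0^1\sqrt{\log\mathcal N(\delta^2)}\,d\delta<\infty$.

Condition (E) always holds for finite $T$. It also holds if $\log\mathcal N(\delta)=O(\delta^{-\rho})$ with $\rho<1$.

Let $\mathcal F$ be the class of functions $f_{t,z}(u)=\mathbf 1\{u_t\le z\}$, for $t\in T$ and $z\in[0,1]$. Put
$$\widehat F_{k,t}(z)=\frac1{k+1}\sum_{i=1}^k\mathbf 1\{U_t^{(i)}\le z\},\qquad\Delta_k(t,z)=\widehat F_{k,t}(z)-z,\qquad\alpha_k=\sqrt k\,\Delta_k.$$
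The map $(t,z)\mapsto f_{t,z}$ is continuous into $L^2(P)$, because $U$ has continuous paths and $U_t$ has no atoms.

**Proposition 2.1.** *The class $\mathcal F$ has finite $L^1(P)$ bracketing numbers, and $\|\Delta_k\|\to0$ a.s. Under (E), $\mathcal F$ is a Donsker class, $\alpha_k$ converges weakly in the supremum norm to a centered Gaussian process $\alpha$ with continuous paths, and $\sup_kE\|\alpha_k\|^2<\infty$.*

**Proof.** Let $B$ belong to a cover that defines $\mathcal N(\delta)$. Put $a=E\inf_BW\le1$ and $b=E\sup_BW\ge1$. For $t\in B$ and $z_1\le z\le z_2$,
$$\mathbf 1\{\sup\nolimits_Bu\le z_1\}\le f_{t,z}(u)\le\mathbf 1\{\inf\nolimits_Bu\le z_2\}.$$
By (1), the left side has mean $z_1^b$. The infimum over $B$ of the process in (1) is at least $\bigvee_k\inf_BW_k/\Gamma_k$, so the right side has mean at most $z_2^a$. Bernoulli's inequality gives
$$z_2^a-z_1^b\le z_2-z_1+b-a.$$
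Thus $\mathcal N(\delta)\lceil1/\delta\rceil$ brackets, of $L^1$ size at most $2\delta$ and $L^2$ size at most $\sqrt{2\delta}$, cover $\mathcal F$.

Finite bracketing numbers imply the uniform strong law. A finite bracketing integral implies the Donsker property and a bounded expected supremum of the empirical process (van der Vaart [20], 1998, Theorems 19.4 and 19.5, Corollary 19.35). These facts apply because $\Delta_k(t,z)=(P_k-P)f_{t,z}+O(1/k)$ uniformly. Finally, changing one observation changes $\|\alpha_k\|$ by at most $k^{-1/2}$, so $\operatorname{Var}\|\alpha_k\|\le1$ by the Efron–Stein inequality. $\square$

## 3 Estimation

The estimator of [9], computed from $k$ observations, is $\widehat\theta_k$, where
$$\widehat m_k(u)=\max_{t\in I}g_t\big(\widehat F_{k,t}(u_t)\big),\qquad\widehat\mu_k=P_k\widehat m_k,\qquad\widehat\theta_k=\sum_rc_rh(\widehat\mu_k^r).$$

For $i\le k$, let $\widehat U_t^{(i)}=\widehat F_{k,t}(U_t^{(i)})$ be the scaled rank. The function $t\mapsto g_t(\widehat U_t^{(i)})$ is upper semicontinuous, so its maximizers form a non-empty compact set. Let $\tau_i$ be chosen from this set by a fixed Borel rule, for example the smallest index when $T$ is finite. The dependence of $\widehat U^{(i)}$ and $\tau_i$ on $k$ is suppressed. Since the $g_t$ are $A$-Lipschitz,
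$$\|\widehat m_k-m\|\le A\|\Delta_k\|,\qquad0\le\gamma_i:=m(U^{(i)})-g_{\tau_i}(U_{\tau_i}^{(i)})\le2A\|\Delta_k\|.\tag{3}$$
In particular $\widehat\mu_k\to\mu$ a.s. Hence the events
$$\Omega_k=\{\widehat\mu_k^r\le(1+\mu^r)/2\text{ for all }r\}$$
occur for all large $k$, a.s.

When several sites tie, $\tau_i$ favors the one whose margin is most overestimated. We measure this overestimation on a new path $u$ by
$$H_k(u)=\frac1k\sum_{i=1}^kg'_{\tau_i}\big(\widehat U_{\tau_i}^{(i)}\big)\Big[\mathbf 1\{u_{\tau_i}\le U_{\tau_i}^{(i)}\}-\widehat U_{\tau_i}^{(i)}\Big],$$
and set
$$\psi_k=\sum_rc_rh'(\widehat\mu_k^r)\big(\widehat m_k^r-\widehat\mu_k^r+H_k^r\big),\qquad Y_k=\widehat\theta_k+\psi_k(U^{(k+1)}),\qquad\widehat\sigma_k^2=P_k\psi_k^2.$$
Both $Y_k$ and $\widehat\sigma_k$ are functions of ranks.

Let $k_n=\lceil\sqrt n\rceil$ and $n'=n-k_n$. From now on, $\sum_k$ runs over $k_n\le k<n$. The first estimator has the weighted form of [16]:
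$$s_n=\Big(\frac1{n'}\sum_k\frac1{\widehat\sigma_k}\Big)^{-1},\qquad\check\theta_n=\frac{s_n}{n'}\sum_k\frac{Y_k}{\widehat\sigma_k}.\tag{4}$$
A vanishing $\widehat\sigma_k$ is replaced by 1 in (4).

The second estimator needs an upper estimate of the variance. Given sites $\mathbf t=(t_i^r)$, let $\psi_{k,\mathbf t}$ be $\psi_k$ with $t_i^r$ in place of $\tau_i^r$. Call $\mathbf t$ *admissible* if, for every weight and every $i\le k$,
$$g_{t_i}(\widehat U_{t_i}^{(i)})\ge\widehat m_k(U^{(i)})-k^{-1/4}.$$
Let $\bar\sigma_k^2$ be the supremum of $P_k\psi_{k,\mathbf t}^2$ over admissible $\mathbf t$. Fix a site $t_0$, and let $\zeta_n$ be the standard normal quantile of $\widehat F_{k_n,t_0}(U_{t_0}^{(1)})$. Define
$$\theta_n^*=\frac1{n'}\sum_kY_k+\frac{\lambda_n\zeta_n}{\sqrt{n'}},\qquad\lambda_n=\Big(\bar\sigma_n^2-\frac1{n'}\sum_k\widehat\sigma_k^2\Big)_+^{1/2}.\tag{5}$$
The term in $\zeta_n$ raises a random variance to a constant, a familiar device for martingales (see, e.g., Bolthausen [1], 1982). It serves only to give a normal limit with non-random norming. For confidence intervals, (4) is preferable.

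Given the first $k$ observations, $Y_k$ has bias and variance
$$b_k=\widehat\theta_k+P\psi_k-\theta,\qquad\sigma_k^2=P\psi_k^2-(P\psi_k)^2.$$
We first show that the bias is negligible, with or without ties.

**Proposition 3.1.** *We have $b_k\to0$ a.s. Under (E), $E(|b_k|\mathbf 1_{\Omega_k})=o(k^{-1/2})$ and, for each weight,*
$$(P_k-P)(\widehat m_k-m)=o_P(k^{-1/2}).\tag{6}$$

**Proof.** Put $R_k=P(\widehat m_k+H_k)-\mu$. Since the margins of $P$ are uniform,
$$PH_k=\frac1k\sum_{i=1}^kg'_{\tau_i}\big(\widehat U_{\tau_i}^{(i)}\big)\big(U_{\tau_i}^{(i)}-\widehat U_{\tau_i}^{(i)}\big).\tag{7}$$
With (3), this gives $|R_k|\le2A\|\Delta_k\|$. On $\Omega_k$, Taylor's formula for $h$ yields
$$|b_k|\le C\sum_r\big\{|R_k^r|+(\widehat\mu_k^r-\mu^r)^2\big\}$$
for a constant $C$. Hence $b_k\to0$ a.s.

Assume (E). By (3) and Proposition 2.1, $E(\widehat\mu_k-\mu)^2=O(1/k)$ and $\sqrt kR_k$ is bounded in $L^2$. It therefore suffices to prove (6) and $\sqrt kR_k\to0$ in probability.

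The $i$th term of (7) differs by at most $\|\Delta_k\|\omega(\|\Delta_k\|)$ from
$$g_{\tau_i}(U_{\tau_i}^{(i)})-g_{\tau_i}(\widehat U_{\tau_i}^{(i)})=m(U^{(i)})-\gamma_i-\widehat m_k(U^{(i)}).$$
Consequently
$$R_k=-(P_k-P)(\widehat m_k-m)-\frac1k\sum_{i=1}^k\gamma_i+o_P(k^{-1/2}).\tag{8}$$

*The first term of (8).* Extend $g_t$ continuously by constants outside $[0,1]$. For a bounded function $\beta$ on $T\times[0,1]$, put
$$\Phi_k\beta(u)=\sqrt k\Big[\max_{t\in I}g_t\big(u_t+k^{-1/2}\beta(t,u_t)\big)-m(u)\Big],$$
with a supremum if the maximum is not attained. Then
$$\Phi_k0=0,\qquad\|\Phi_k\beta-\Phi_k\beta'\|\le A\|\beta-\beta'\|,\qquad\Phi_k\alpha_k=\sqrt k(\widehat m_k-m).$$
Fix $\varepsilon>0$. By Proposition 2.1 there are non-random continuous functions $\beta_1,\dots,\beta_L$ such that, for large $k$, $\min_j\|\alpha_k-\beta_j\|<\varepsilon$ with probability at least $1-\varepsilon$. On this event,
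$$|(P_k-P)\Phi_k\alpha_k|\le2A\varepsilon+\max_j|(P_k-P)\Phi_k\beta_j|.$$
The last maximum tends to zero in probability by Chebyshev's inequality. This proves (6).

*The second term of (8).* Fix $\eta>0$, and $\delta>0$ smaller than the distances between the positive level sets of $v$. Suppose $2A\|\Delta_k\|\le\eta$, so that $\tau_i\in S_\eta(U^{(i)})$ by (3).

If $D_\eta(U^{(i)})\le\delta$, choose $s\in S_0(U^{(i)})$ with $\mathrm{dist}(s,\tau_i)+|U_s^{(i)}-U_{\tau_i}^{(i)}|\le\delta$. Then $g_s=g_{\tau_i}=:g$. Since $g(\widehat U_{\tau_i}^{(i)})\ge g(\widehat U_s^{(i)})$,
$$\gamma_i\le\big[g(\widehat U_{\tau_i}^{(i)})-g(U_{\tau_i}^{(i)})\big]-\big[g(\widehat U_s^{(i)})-g(U_s^{(i)})\big]=g'(z_1)\Delta_k(\tau_i,U_{\tau_i}^{(i)})-g'(z_2)\Delta_k(s,U_s^{(i)}),$$
where $|z_1-z_2|\le\delta+2\|\Delta_k\|$. For the other indices $i$ we use (3). Writing $\mathrm{osc}_k$ for the modulus of continuity of $\alpha_k$, we obtain
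$$\frac1{\sqrt k}\sum_{i=1}^k\gamma_i\le A\,\mathrm{osc}_k(\delta)+\|\alpha_k\|\Big[\omega\big(\delta+2\|\Delta_k\|\big)+2A\,P_k(D_\eta>\delta)\Big].$$
Let $k\to\infty$, then $\eta\downarrow0$, then $\delta\downarrow0$. By (2) and Proposition 2.1, the left side tends to zero in probability. $\square$

In the presence of ties we do not need $\sigma_k$ to converge. The following is enough.

**Proposition 3.2.** *There is a constant $\bar\sigma<\infty$ such that:*

*(i) $\widehat\sigma_k-\sigma_k\to0$ and $\limsup_k\widehat\sigma_k\le\bar\sigma$, a.s.;*

*(ii) under (E), $\bar\sigma_k\to\bar\sigma$ in probability;*

*(iii) if there are no ties, then $\|\psi_k-\psi\|_2\to0$ a.s., for a non-random $\psi$ with $P\psi=0$ and $\|\psi\|_2=\bar\sigma$.*

**Proof.** For a path $u$ and sites $\mathbf s=(s^1,\dots,s^q)$ with $s^r\in I^r$, define a centered element of $L^2(P)$ by
$$\chi(u,\mathbf s)=\sum_rc_rh'(\mu^r)\big[m^r-\mu^r+\kappa^r(s^r,u_{s^r})\big],\qquad\kappa(t,z)=g_t'(z)(f_{t,z}-z).$$
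Each $\kappa^r$ is uniformly continuous, so all the $\chi(u,\mathbf s)$ lie in one compact set $\mathcal K\subset L^2(P)$. With $\mathbf t_i=(t_i^1,\dots,t_i^q)$, put
$$\psi^0_{k,\mathbf t}=\frac1k\sum_{i=1}^k\chi(U^{(i)},\mathbf t_i),$$
and write $\psi_k^0$ when $\mathbf t=(\tau_i^r)$.

By (3) and the continuity of $g_t'$ and $h'$, we have $\sup_{\mathbf t}\|\psi_{k,\mathbf t}-\psi^0_{k,\mathbf t}\|\to0$ a.s. Each $\psi^0_{k,\mathbf t}$ is a linear combination of members of $\mathcal F\cup\{1,m^1,\dots,m^q\}$, with uniformly bounded sum of absolute coefficients. Products of two such members form a class with finite bracketing numbers, which obeys the uniform strong law. Hence, a.s.,
$$\sup_{\mathbf t}\big|P_k\psi_{k,\mathbf t}^2-\|\psi_{k,\mathbf t}^0\|_2^2\big|\to0,\qquad\sigma_k-\|\psi_k^0\|_2\to0.\tag{9}$$

Let $\mathbf S_\eta(u)=\prod_rS_\eta^r(u)$. For $\|e\|_2\le1$ put
$$p_\eta(e,u)=\max_{\mathbf s\in\mathbf S_\eta(u)}\langle e,\chi(u,\mathbf s)\rangle.$$
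Since $\mathcal K$ is compact, the unit ball is totally bounded for the seminorm $\sup_{\chi\in\mathcal K}|\langle e,\chi\rangle|$. So the strong law holds uniformly in $e$, and for each $\eta\ge0$, a.s.,
$$\sup_{\mathbf t:\ \mathbf t_i\in\mathbf S_\eta(U^{(i)})}\|\psi_{k,\mathbf t}^0\|_2=\sup_eP_kp_\eta(e,\cdot)\longrightarrow\sup_ePp_\eta(e,\cdot)=:\sigma(\eta).\tag{10}$$
Define $\bar\sigma=\sigma(0)$.

By (2) and uniform continuity, there are uniformly bounded functions $\varepsilon_\eta(u)$, tending to zero as $\eta\downarrow0$, with the following property. Every $\chi(u,\mathbf s)$ with $\mathbf s\in\mathbf S_\eta(u)$ is within $\varepsilon_\eta(u)$ of one with $\mathbf s\in\mathbf S_0(u)$. Therefore $0\le\sigma(\eta)-\bar\sigma\le P\varepsilon_\eta\to0$.

Fix $\eta>0$. By (3), a.s. for large $k$ we have $\tau_i^r\in S_\eta^r(U^{(i)})$ for all $i$ and $r$. Thus (9) and (10) give (i).

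Under (E), $k^{1/4}\|\Delta_k\|\to0$ in probability. With probability tending to one, the admissible choices of each $\mathbf t_i$ then contain $\mathbf S_0(U^{(i)})$ and are contained in $\mathbf S_\eta(U^{(i)})$. This gives (ii).

If there are no ties, write $\mathbf S_0(U)=\{\mathbf s(U)\}$. For large $k$, $\psi_k^0$ is within $P_k\varepsilon_\eta$ of $k^{-1}\sum_{i\le k}\chi(U^{(i)},\mathbf s(U^{(i)}))$. By the strong law in $L^2(P)$, this average tends to $\psi=E\chi(U,\mathbf s(U))$, whose norm is $\sigma(0)$. Letting $\eta\downarrow0$ gives (iii). $\square$

The next result keeps the variance away from zero however the ties are broken.

**Proposition 3.3.** *Under (N), there is a constant $\sigma_0>0$ with $\liminf_k\widehat\sigma_k\ge\sigma_0$ a.s.*

**Proof.** By (9), it suffices to bound the variance of $\psi_k^0$ under $P$ from below. We find non-random sets $B,B'$ of positive probability and $c>0$ such that, for large $k$, every value of $\psi_k^0$ on $B$ differs by at least $c$ from every value on $B'$, outside a null set. The variance is then at least $c^2P(B)P(B')$.

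Up to an additive constant, $\psi_k^0=\sum_rc_r(1+\ell(v^r))^2(m^r-J_k^r)$, where
$$J_k(u)=\frac1k\sum_{i=1}^kg'_{\tau_i}(U_{\tau_i}^{(i)})\,\mathbf 1\{U_{\tau_i}^{(i)}<u_{\tau_i}\}\ge0.$$
Let $v^*=\max_tv_t$, fix $z\in(0,1)$, and suppose $m(u)\le z$. An index $i$ contributes to $J_k(u)$ only if $g_{\tau_i}(U_{\tau_i}^{(i)})\le z$. In that case $m(U^{(i)})\le z+2A\|\Delta_k\|$ by (3). Its summand is at most $Az^{1-v^*}$, because $g_t'=v_t^{-1}g_t^{1-v_t}$. As $P(m\le z)=z^{\ell(v)}$, we get
$$\limsup_k\sup_{m(u)\le z}J_k(u)\le Az^{1+\ell(v)-v^*}\quad\text{a.s.}\tag{11}$$
The right side is $o(z)$ as $z\downarrow0$ whenever $\ell(v)>v^*$.

For $\theta=\ell(v)$, take $B=\{m\le z^2\}$ and $B'=\{z/2<m\le z\}$. If $z$ is fixed and small, (11) shows that the values of $m-J_k$ on these sets eventually differ by at least $z/4$.

For $\theta=\Lambda_U^{(I_1,I_2)}(x,y)$, put $v^1=x\mathbf 1_{I_1}$, $v^2=y\mathbf 1_{I_2}$, $v^3=v^1+v^2$ and $\ell_r=\ell(v^r)$. Then $m^3=m^1\vee m^2$, and (N) says that $\ell_3>\ell_1\vee\ell_2$. So the bound in (11) is $o(z)$ for $r=3$. It is also $o(z)$ for $r\in\{1,2\}$ if $\epsilon_{I_r}>1$. In these cases put $a_r=(1+\ell_r)^2$.

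If instead $\epsilon_{I_r}=1$, then $\max_{I_r}U$ is uniform, so $U$ is a.s. constant on $I_r$. For such paths and any $t\in I_r$, the strong law gives
$$J_k^r(u)\to\int_0^{u_t}g_t'(z)\,dz=m^r(u).$$
The convergence is uniform, by monotonicity in $u_t$. In this case put $a_r=0$.

In all cases $a_3>a_1$. On $\{m^3\le z\}$, up to an additive constant, $\psi_k^0$ equals
$$a_1m^1+a_2m^2-a_3(m^1\vee m^2)$$
plus an error whose supremum has upper limit $o(z)$ as $k\to\infty$. For $\delta>0$, take
$$B=\{m^3\le z^2\},\qquad B'=\{z/2<m^1\le z,\ m^2\le z^{1+\delta}\}.$$
The displayed function is $o(z)$ on $B$ and at most $-(a_3-a_1)z/2+o(z)$ on $B'$. This gives the required gap for small $z$.

It remains to choose $\delta$ so that $P(B')>0$ for all $z$. By (1),
$$P(m^1\le e^{-a},\,m^2\le e^{-b})=e^{-L(a,b)},\qquad L(a,b)=E\max_t(av_t^1+bv_t^2)W_t.$$
Since $L(1,1)=\ell_3>\ell_2=L(0,1)$, continuity gives $L(1,1+\delta)>L(0,1+\delta)$ for some $\delta>0$. By convexity, $L(\cdot,1+\delta)$ is then strictly increasing on $[1,\infty)$. With $a=-\log z$, homogeneity yields
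$$P(B')=e^{-L(a,(1+\delta)a)}-e^{-L(a+\log2,(1+\delta)a)}>0.\qquad\square$$

We can now prove the main result. Recall that (E) is automatic for random vectors.

**Theorem 3.4.** *The estimators $\widehat\theta_n$ and $\theta_n^*$ are strongly consistent, and so is $\check\theta_n$ under (N). If (E) holds, then:*

*(i) $\sqrt n(\theta_n^*-\theta)\to N(0,\bar\sigma^2)$ in distribution, and $\bar\sigma_n\to\bar\sigma$ in probability.*

*(ii) Under (N), $\sqrt n(\check\theta_n-\theta)/s_n\to N(0,1)$ in distribution, and $0<\liminf s_n\le\limsup s_n\le\bar\sigma$ a.s.*

*(iii) If there are no ties, then $\widehat\theta_n$ and $\theta_n^*$, and under (N) also $\check\theta_n$, are equal to $\theta+P_n\psi+o_P(n^{-1/2})$.*

**Proof.** Write $Y_k-\theta=b_k+\xi_k$, where $\xi_k=\psi_k(U^{(k+1)})-P\psi_k$. For $\theta_n^*$ take $w_k=\mathbf 1_{\Omega_k}$. For $\check\theta_n$ take $w_k=1/\widehat\sigma_k$ on $\Omega_k\cap\{\widehat\sigma_k\ge\sigma_0/2\}$, and $w_k=0$ elsewhere. Almost surely, for large $n$, these are the weights used in (5) and (4) for all $k\ge k_n$. In both cases $w_k$ is bounded by a constant, and the $w_k\xi_k$ are uniformly bounded martingale differences.

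By Azuma's inequality and the Borel–Cantelli lemma, $\sum_kw_k\xi_k=o(n)$ a.s. Also $b_k\to0$, the sequences $s_n$ and $\lambda_n$ are a.s. bounded, and $\zeta_n=O(\sqrt{\log n})$. This proves strong consistency of $\theta_n^*$ and $\check\theta_n$. That of $\widehat\theta_n$ follows from (3).

Assume (E). By Proposition 3.1, $\sum_kw_kb_k=o_P(\sqrt n)$. Put
$$M_n=\frac1{\sqrt{n'}}\sum_kw_k\xi_k,\qquad V_n=\frac1{n'}\sum_kw_k^2\sigma_k^2.$$
For fixed real $z$, Taylor's formula gives, uniformly in $k$,
$$E\Big[\exp\Big(\frac{izw_k\xi_k}{\sqrt{n'}}+\frac{z^2w_k^2\sigma_k^2}{2n'}\Big)\,\Big|\,U^{(1)},\dots,U^{(k)}\Big]=1+O(n^{-3/2}).$$
The partial products of these exponentials are uniformly bounded. Telescoping, we obtain
$$E\exp\big(izM_n+z^2V_n/2\big)\to1.\tag{12}$$

(ii) Here $V_n\to1$ boundedly, by Propositions 3.2 and 3.3. So (12) gives $M_n\to N(0,1)$. Moreover $\sqrt{n'}(\check\theta_n-\theta)/s_n=M_n+o_P(1)$ and $n'/n\to1$. The bounds on $s_n$ follow from the same two propositions.

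(i) Here $\sqrt{n'}(\theta_n^*-\theta)=M_n+\lambda_n\zeta_n+o_P(1)$. By Proposition 3.2, $\bar\sigma_n\to\bar\sigma$ and $\lambda_n^2+V_n\to\bar\sigma^2$ in probability.

The pair $(M_n,\lambda_n)$ is unchanged when the first $k_n$ observations are permuted. Hence the rank of $U_{t_0}^{(1)}$ among them is uniform and independent of that pair. So $\zeta_n$ is independent of $(M_n,\lambda_n)$, and its characteristic function $\varphi_n$ tends to $e^{-z^2/2}$ locally uniformly. By bounded convergence and (12),
$$Ee^{iz(M_n+\lambda_n\zeta_n)}=E\big[e^{izM_n}\varphi_n(z\lambda_n)\big]=e^{-z^2\bar\sigma^2/2}\,Ee^{izM_n+z^2V_n/2}+o(1)\to e^{-z^2\bar\sigma^2/2}.$$

(iii) By Proposition 3.2, $w_k$ tends a.s. to a constant $w$, equal to $1$ or $1/\bar\sigma$. The martingale sum $M_n-w\sum_k\psi(U^{(k+1)})/\sqrt{n'}$ has variance
$$\frac1{n'}\sum_kE\big\|w_k(\psi_k-P\psi_k)-w\psi\big\|_2^2\to0.$$
Also $k_n=o(n)$, $\lambda_n\to0$ in probability, and $s_n\to\bar\sigma$ under (N). This proves the claim for $\theta_n^*$ and $\check\theta_n$.

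For $\widehat\theta_n$, note that $0\le P_nH_n\le A/n$. Thus $P_n\psi_n=O_P(1/n)$ and
$$\widehat\theta_n-\theta=b_n-P\psi_n=(P_n-P)\psi_n+o_P(n^{-1/2}).$$
By (6), we may replace each $\widehat m_n^r$ by $m^r$ in the last $\psi_n$. The resulting function still tends to $\psi$ in $L^2(P)$. On $\Omega_n$ it lies in a fixed multiple of the symmetric convex hull of $\mathcal F\cup\{1,m^1,\dots,m^q\}$. Such a hull of a Donsker class is Donsker (van der Vaart and Wellner [21], 1996, Theorem 2.10.3). Asymptotic equicontinuity ([20], Lemma 19.24) therefore allows us to replace the function by $\psi$. $\square$

## 4 Application to max-linear models and random fields

We begin with a model in which the correction is needed.

**Example 4.1.** Let $X_1=Z_0\vee Z_1$ and $X_2=Z_0\vee Z_2$, with independent unit Fréchet variables $Z_j$. Take $v=(1,1)$, so that $\theta=\ell(v)=3/2$. By (6),
$$\sqrt n(\widehat\mu_n-\mu)=\sqrt n(P_n-P)m+P\Phi_n\alpha_n+o_P(1).$$
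The maps $\Phi_n$ are uniformly Lipschitz, and $\Phi_n\beta(u)\to\max_{t\in S_0(u)}\beta(t,u_t)$ for $u\in(0,1)^2$. Also $\Pr(U_1=U_2\in dz)=\frac12\sqrt z\,dz$. Using $a\vee b=(a+b)/2+|a-b|/2$, we find the limit law
$$G+\frac14\int_0^1|\alpha(1,z)-\alpha(2,z)|\sqrt z\,dz,$$
with $G$ centered Gaussian. The difference in the integrand has variance $2(z-z^{3/2})>0$, so the limit has positive mean. Thus $\sqrt n(\widehat\theta_n-\theta)$ has no centered normal limit, as is usual for directionally differentiable functionals. Parts (i) and (ii) of Theorem 3.4 do apply.

They also cover the four-dimensional moving maxima model in Example 2.1 of [9]. Its first factor has loading $1/8$ on every variable, which creates ties. Condition (N) holds for $I_1=\{1,2\}$ and $I_2=\{3,4\}$, since $\epsilon_{(I_1,I_2)}=7/8$, $\epsilon_{I_1}=9/8$ and $\epsilon_{I_2}=14/8$.

An estimator is *asymptotically linear* at a law if its error is $n^{-1}\sum_{i\le n}\phi(X^{(i)})+o_P(n^{-1/2})$, for a centered square-integrable $\phi$ that may depend on the law. With known margins, the estimator of [9] has this property at every law. With unknown margins, no estimator has it, whether or not it is based on ranks. The local obstruction is the one found by Hirano and Porter ([14], 2012) for non-differentiable functionals. A category argument turns it into a failure at a fixed law.

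**Theorem 4.1.** *Let $\widetilde\epsilon_n$ be an estimator of $\epsilon_{\{1,2\}}$ that is asymptotically linear at every bivariate max-linear law with finitely many unit Fréchet factors. Then $\sqrt n(\widetilde\epsilon_n-\epsilon_{\{1,2\}})$ is not tight at some bivariate max-stable law.*

**Proof.** Consider the finite purely atomic measures $\nu$ on $[0,1]$ for which $a_1=\int w\,\nu(dw)$ and $a_2=\int(1-w)\,\nu(dw)$ are positive. In total variation they form an open subset of a complete metric space, so Baire's theorem applies. Let $Q_\nu$ be the law of
$$X=\bigvee_w\nu\{w\}Z_w\cdot(w,1-w),$$
with independent unit Fréchet variables $Z_w$. Its extremal coefficient is
$$\epsilon(\nu)=\int\Big(\frac w{a_1}\vee\frac{1-w}{a_2}\Big)\nu(dw),$$
which is continuous in $\nu$.

The law $Q_\nu$ is also continuous in total variation. Indeed, if $\nu'\ge\nu$, then $Q_{\nu'}$ is the law of $X\vee X'$, with $X'$ independent of $X$ and built from $\nu'-\nu$. Moreover
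$$\Pr(X\vee X'\ne X)\le\frac{(\nu'-\nu)[0,1]}{a_1\wedge a_2}.$$
For general $\nu'$, compare both measures with $\nu\vee\nu'$. It follows that, for each positive integer $K$, the set
$$\mathcal O_K=\bigcup_{n\ge K}\Big\{\nu:Q_\nu^{\otimes n}\big(\sqrt n\,|\widetilde\epsilon_n-\epsilon(\nu)|>K\big)>\tfrac12\Big\}$$
is open.

We show that $\mathcal O_K$ is dense. Adding mass at $w_0=a_1/(a_1+a_2)$ does not change $w_0$. Hence the finitely supported measures with atoms at both $1$ and $w_0$ are dense. Fix such a $\nu$, and let $\nu_b$ be obtained by adding $b$ to its mass at $1$.

In the finite sum $\epsilon(\nu_b)$, only the term of $w_0$ has a kink at $b=0$. The right and left derivatives there satisfy
$$D_+-D_-=\nu\{w_0\}\,w_0/a_1^2>0.$$
Varying $b$ only varies the rate of the exponential variable $1/(\nu_b\{1\}Z_1)$, so the model for the factors is locally asymptotically normal. By asymptotic linearity and Le Cam's third lemma ([20], Example 6.7), there are constants $c$ and $\varsigma$ such that $\sqrt n(\widetilde\epsilon_n-\epsilon(\nu))\to N(cy,\varsigma^2)$ under $b=y/\sqrt n$. Therefore
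$$\sqrt n\big(\widetilde\epsilon_n-\epsilon(\nu_{y/\sqrt n})\big)\to N\big(y(c-D_\pm),\varsigma^2\big),$$
where $\pm$ is the sign of $y$. At least one of $c-D_+$ and $c-D_-$ is non-zero. For $y$ of that sign and of large modulus, $\nu_{y/\sqrt n}\in\mathcal O_K$ for all large $n$, and these measures tend to $\nu$.

So $\bigcap_K\mathcal O_K$ is non-empty, and tightness fails at each of its members. $\square$

We turn to infinite blocks.

**Example 4.2.** Let $T\subset\mathbb R^p$ be compact. Consider the Brown–Resnick field with $W_t=\exp(G_t-\frac12\operatorname{Var}G_t)$, where $G$ is a continuous centered Gaussian process with
$$0<\operatorname{Var}(G_s-G_t)\le C|s-t|^\beta\qquad(s\ne t)$$
for some $\beta>0$. On a set of diameter $\eta$, the oscillation of $W$ is at most $\sup W$ times that of $\log W$. By the Cauchy–Schwarz inequality, Gaussian concentration and Dudley's bound, its mean is $O(\eta^{\beta/3})$. Hence $\log\mathcal N(\delta)=O(\log(1/\delta))$, and (E) holds.

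A continuous Gaussian process on a compact metric space whose increments have positive variance has a.s. a single maximizer (Kim and Pollard [15], 1990, Lemma 2.6). By Remark 2.1 there are no ties. Theorem 3.4(iii) then shows that the original estimator of $\epsilon_{(I_1,I_2)}$ is asymptotically normal for any two disjoint compact regions.

The last result shows that the critical exponent $\rho=1$ in (E) cannot be raised by any method.

**Theorem 4.2.** *For each $\rho>1$ there is a compact metric space $T$ with the following property. For every estimator $\widetilde\epsilon_n$ there is a continuous max-stable process on $T$, with $\log\mathcal N(\delta)=O(\delta^{-\rho})$, at which*
$$\limsup_{n\to\infty}\Pr\Big(|\widetilde\epsilon_n-\epsilon_T|\ge\tfrac1{16}\,n^{-1/(1+\rho)}\Big)\ge\tfrac14.$$

**Proof.** For $j\ge1$ put
$$n_j=\lceil2^{j(1+\rho)}\rceil,\qquad q_j=8n_j2^{-j},\qquad d_j=\lceil2^{q_j+2}\rceil,\qquad T=\prod_{j\ge1}\{1,\dots,d_j\}.$$
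Take independently a unit Fréchet variable $Z_0$, unit rate Poisson processes $(\Gamma_{j,k})_k$, and fair coins $B_{j,k,l}\in\{0,1\}$. For a sequence $e=(e_j)$ with $e_j\in\{0,\dots,d_j\}$, define
$$X_t=Z_0\vee\bigvee_{j,k}2^{1-j}B_{j,k,t_j}\mathbf 1\{t_j\ne e_j\}/\Gamma_{j,k}.$$
Call $(j,k)$ *active* if $2^{1-j}/\Gamma_{j,k}>Z_0$. Level $j$ has $2^{1-j}$ active pairs on average. So there are a.s. finitely many in all, and $X$ is continuous.

The process is max-stable, with Fréchet margins of scale
$$a_t=1+\sum_j2^{-j}\mathbf 1\{t_j\ne e_j\}\in[1,2].$$
In (1) we can take $W_t=2/a_t$ with probability $1/2$, and $W_t=4B_{j,1,t_j}\mathbf 1\{t_j\ne e_j\}/a_t$ with probability $2^{-j-1}$.

*Entropy.* When $t_1,\dots,t_J$ are fixed, $1/a_t$ varies by at most $2^{-J}$. The mean oscillation of $W$ is then at most $4\cdot2^{-J}+4\cdot2^{-J-1}$. Hence $\mathcal N(6\cdot2^{-J})\le d_1\cdots d_J$. As $\log d_j=O(2^{j\rho})$, the entropy bound follows.

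*Separation.* Put $\iota_j=\mathbf 1\{e_j\ne0\}$ and $a=\min_ta_t=1+\sum_j2^{-j}(1-\iota_j)$. Then
$$\epsilon_T=E\sup_tW_t=\frac1a+\sum_j\frac{2^{1-j}(1-2^{\iota_j-d_j})}{a+2^{-j}\iota_j}.$$
Change one $\iota_j$ from 0 to 1. The first term increases by at least $2^{-j-2}$. The $j$th summand decreases by at most $2^{1-j-d_j}\le2^{-j-3}$, and the other summands increase. So $\epsilon_T$ increases by at least $2^{-j-3}$.

*Testing.* We use the standard second-moment bound for a mixture. Draw the $e_j$ independently, equal to 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,d_j\}$. Fix $j$ and take $n_j$ observations. Condition on the other coordinates of $e$, and on all latent variables except the coins of level $j$.

Let $Q$ be the number of active pairs of level $j$ in the sample. Its mean is $q_j/4$, so $Q\le q_j$ with probability at least $3/4$. The data are now a function of a $Q\times d_j$ array of fair coins. If $\iota_j=1$, one uniformly chosen column of this array has been set to zero.

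The likelihood ratio of $\iota_j=1$ to $\iota_j=0$ is $2^Q/d_j$ times the number of zero columns. Under $\iota_j=0$ its variance is $(2^Q-1)/d_j$. When $Q\le q_j$ this is at most $1/4$, so the total variation distance between the two laws is at most $1/4$. Any guess of $\iota_j$ is therefore wrong with probability at least $\frac34\cdot\frac38>\frac14$.

An estimate of $\epsilon_T$ with error below $2^{-j-4}$ would identify $\iota_j$. Hence the average over $e$ of
$$\Pr\nolimits_e\big(|\widetilde\epsilon_{n_j}-\epsilon_T|\ge2^{-j-4}\big)$$
is at least $1/4$ for every $j$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/4$ for some fixed $e$. Finally, $2^{-j}\ge n_j^{-1/(1+\rho)}$. $\square$

## 5 Conclusion

The dependence measures of Ferreira and Ferreira ([9], 2011), and each value of the stable tail dependence function, admit strongly consistent and asymptotically normal rank-based estimators under every extreme-value copula. The sequential correction removes the bias caused by ties and costs nothing to first order when there are none. The results extend to compact regions of max-stable fields for every entropy exponent below one, and no estimator is always $\sqrt n$-consistent above that exponent.

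Our limit theorems concern a fixed law and a fixed argument, and we claim no uniformity in either. The entropy exponent $\rho=1$ and the shortest possible confidence intervals in the presence of ties are not settled here.
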